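# A Square-Root Law for the Sample Complexity of Discrete Flow with Generator Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete flow models are trained by generator matching, a regression on transition rates that stands in for an intractable likelihood. We determine how much data this substitution costs. Consider sequences of length $D$, a class of $e^M$ rates that contains the oracle rate, and $n$ examples. The worst-case squared total variation error of the minimizer of the noise-averaged loss is, up to universal constants,
$$\min\Big\{1,\ \frac{DM}{n},\ \frac Mn\sqrt{D\log\frac{en}{M}}\Big\}.$$
The upper bound holds for every data distribution and every source with full support. It needs no early stopping, smoothness or lower bound on the rates, and it does not involve the vocabulary size. The lower bound holds for the uniform source on every vocabulary, for all large $D$ and all $M\le e^{cD}$. On the same model families, discrete diffusion with the same probability path attains $M/n$. We also show that no weighting of time closes this polynomial gap, either for generator matching or for the cross-entropy loss. The main tool is a sharp converse to the Girsanov bound for discrete flows.

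## 1 Introduction

Discrete flow models (Campbell et al., 2024; Gat et al., 2024) generate sequences by running a continuous-time Markov chain (CTMC) from noise to data. In a discrete diffusion (Lou et al., 2024), this chain must be the time reversal of a noising process. A flow drops that requirement and learns its rates by generator matching (Holderrieth et al., 2025). With a uniform source, the two methods follow the same probability path but use different chains and different losses.

Wan et al. (2025) began the statistical analysis of generator matching for these models. They bound the distribution error by the excess risk through Girsanov's theorem. They then bound the stochastic error by roughly $D|\mathcal S|M/(n\tau^2)$, where $M$ is the metric entropy of the class, $\mathcal S$ is the vocabulary, $\tau$ is an early stopping parameter, and the oracle rate is assumed bounded below. Maximum likelihood attains $M/n$. It has remained unclear which of the extra factors are real, and hence whether a flow can be learned from as little data as a diffusion.

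We answer this for the loss averaged over the corruption, which is the objective of training with fresh noise at every step. The vocabulary size, early stopping and boundedness can all be removed. The length cannot, and its exact price is a square root. Our contributions are the following.

1. **A converse to the Girsanov bound** (Theorem 1). The path divergence between two exact flows is at most $C\sqrt{D\log(D/\varepsilon)}$ times the divergence between their targets, plus a remainder of mean $\varepsilon$.
2. **The exact rate** (Theorems 2 and 3). We prove an oracle inequality for arbitrary finite classes of rates, and a lower bound that matches it in $D$, $M$ and $n$, including the logarithm.
3. **A separation from diffusion** (Corollary 1, Theorem 4, Proposition 1). The gap survives every time weighting, and it already appears in a regular model with one parameter.

The gap arises because the loss charges each corrupted token separately. A pattern of about $\sqrt D$ tokens can hide in uniform noise, although any one of them, seen clean, would reveal it. A single fact about an example is then counted $\sqrt D$ times. Most of our work goes into showing that no data distribution can do worse than this. All proofs are in the Appendix.

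**Notation.** We write $x^d$ for coordinate $d$ of $x$, $x^{\setminus d}$ for the other coordinates, and $\delta_a$ for the point mass at $a$. Let $\Phi(a\|b)=a\log(a/b)-a+b$, with $\Phi(0\|b)=b$ and $\Phi(a\|0)=\infty$ for $a>0$. Let $a_\pm=\max(\pm a,0)$ and $\log_+a=(\log a)_+$. The letters $c$, $C$ and $D_0$ denote positive universal constants.

## 2 Theoretical Background on Discrete Flow-Based Models

**Probability path.** Fix a finite vocabulary $\mathcal S$, a length $D\ge2$, and a source distribution $\pi$ on $\mathcal S$ with full support. Let $X\sim p$ be a data point in $\mathcal S^D$. Given $X$, the corrupted sequence $Y_t$ has independent coordinates with
$$\mathbb P(Y_t^d=a\mid X)=t\,\delta_{X^d}(a)+(1-t)\pi(a),\qquad 0\le t\le1 .$$
We denote the law of $Y_t$ by $p_t$, and write $\mathbb E_q$ for expectation when $X\sim q$. Other schedules are time changes of this one, and give the same integrated loss and the same output.

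**Transition rates.** A *rate* $v$ specifies the intensity $v_t^d(z,y)\ge0$ with which coordinate $d$ of the state $y$ jumps to $z\ne y^d$. We require only that $v$ be measurable and bounded on compact subsets of $[0,1)$. The *oracle rate* of $p$ is
$$u_t^{p,d}(z,y)=\frac{\mathbb P_p(X^d=z\mid Y_t=y)}{1-t}.$$
Run the CTMC with rate $v$ from $\pi^{\otimes D}$, and let $p^v$ be the law of its limit as $t\uparrow1$. If there is no limit, the output is a failure symbol, which counts as an error.

The chain with rate $u^p$ has marginals $p_t$ (Campbell et al., 2024, Proposition 3.1) and makes at most $D$ jumps on average. Its output therefore has law $p$.

**Training via generator matching.** The loss of $v$ on an example $x$ is
$$\ell_v(x)=\int_0^1\mathbb E\Big[\sum_{d=1}^D\sum_{z\ne Y_t^d}\Phi\Big(\frac{\delta_{x^d}(z)}{1-t}\,\Big\|\,v_t^d(z,Y_t)\Big)\,\Big|\,X=x\Big]dt\in[0,\infty]. \tag{1}$$
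Given independent $X_1,\dots,X_n\sim p$ and a class $\mathcal G$ of rates, the estimator is
$$\hat v\in\arg\min_{v\in\mathcal G}\frac1n\sum_{i=1}^n\ell_v(X_i),\qquad \hat p=p^{\hat v}.$$
This is the objective of Wan et al. (2025), with $\tau=0$ and with the time and the corruption integrated out.

## 3 Main Results

We first state the converse to the Girsanov bound. We then deduce the upper bound on the distribution error, and finally give the lower bounds.

### 3.1 Additional Notations

For a distribution $q$ and a rate $v$, define
$$K_t(q\|v)=\mathbb E_q\sum_d\sum_{z\ne Y_t^d}\Phi\big(u_t^{q,d}(z,Y_t)\,\big\|\,v_t^d(z,Y_t)\big),\qquad \mathcal K(q\|v)=\int_0^1K_t(q\|v)\,dt .$$
The quantity $\mathcal K$ is both the excess risk under $q$ and the KL divergence between the two path measures. Consequently (Appendix A.1),
$$\mathbb E_q\ell_v-\mathbb E_q\ell_{u^q}=\mathcal K(q\|v)\ \ge\ \mathrm{KL}(q\|p^v). \tag{2}$$
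For $1\le M\le n$, put
$$\mathfrak r(D,M,n)=\min\Big\{1,\ \frac{DM}n,\ \frac Mn\sqrt{D\log\frac{en}M}\Big\}.$$

### 3.2 A Converse Bound for KL Divergence

The inequality in (2) is the Girsanov bound. Our first theorem limits how much it can lose when $v$ is itself an oracle rate.

**Theorem 1 (Converse Girsanov Bound).** *For every $p$ and every $\varepsilon\in(0,1]$, there is a function $R\ge0$ on the support of $p$, with $\mathbb E_pR\le\varepsilon$, such that for all $q\ll p$,*
$$\mathcal K(q\|u^p)\le\Lambda\,\mathrm{KL}(q\|p)+\mathbb E_qR,\qquad \Lambda=C\min\big\{D,\sqrt{D\log(D/\varepsilon)}\big\}.$$

The remainder $R$ does not depend on $q$. This lets us apply the theorem to exponential tilts of the data distribution.

The proof writes the KL divergence as a mixture of binary testing problems. For each test, we ask how much the Bayes risk falls when one clean token is revealed in addition to $Y_t$. Lemma 3 shows that this gain, summed over positions and integrated over time, is at most $\sqrt D$ times the risk without data, up to a logarithmic factor.

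### 3.3 Upper Bound on the Distribution Error

**Theorem 2 (Distribution Error).** *Let $p$ be any distribution and let $\mathcal G$ be any class of at most $e^M$ rates, where $1\le M\le n$. Then*
$$\mathbb E\,\mathrm{TV}^2(p,\hat p)\le\min_{v\in\mathcal G}\mathcal K(p\|v)+C\,\mathfrak r(D,M,n).$$
*If $\hat v$ minimizes the empirical loss only up to an error $\xi$, the bound increases by $\mathbb E\xi$.*

**Remark 1 (Discussion on the Error Bound).** The first term is the usual approximation error, and it enters with constant one. For a network of any architecture with $P$ parameters of $b$ bits each, one may take $M=Pb$.

As a structured example, let $p$ be a homogeneous Markov chain of order $k$, possibly with zero transition probabilities. Round its conditional probabilities up to multiples of $h=1/(nD^2|\mathcal S|)$ and renormalize. The resulting law $\tilde p$ satisfies $\mathrm{KL}(p\|\tilde p)\le D|\mathcal S|h$, so Lemma 1 gives $\mathcal K(p\|u^{\tilde p})\le2/n$. Generator matching over the oracle rates of all such rounded chains therefore has total variation error $O\big(D^{1/4}\sqrt{|\mathcal S|^{k+1}/n}\big)$, up to logarithmic factors.

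### 3.4 Lower Bounds

In this subsection, $\pi$ is uniform and $|\mathcal S|\ge2$ is arbitrary.

**Theorem 3 (Matching Lower Bound).** *Let $D\ge D_0$ and $1\le M\le\min\{n,e^{cD}\}$. There are a family $\mathcal P$ of at most $e^M$ distributions and a member $p\in\mathcal P$ with the following property. For $\mathcal G=\{u^q:q\in\mathcal P\}$, with probability at least $1/50$, every empirical minimizer satisfies*
$$\mathrm{TV}^2(p,\hat p)\ge c\,\mathfrak r(D,M,n).$$

Thus the worst-case number of examples needed for a small expected total variation error $\epsilon$ has exact order
$$\frac{M}{\epsilon^2}\min\big\{D,\sqrt{D\log(D/\epsilon)}\big\}.$$

Every rate in Theorem 3 is the oracle rate of some distribution, so the same family can also be fitted by discrete diffusion. The denoising score entropy of the exact score of $q$, integrated over all noise levels, equals $-\log q(x)$ up to a term that does not depend on $q$ (Jeon et al., 2025). Diffusion training over $\mathcal P$ is therefore maximum likelihood.

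**Corollary 1 (Separation from Discrete Diffusion).** *On the family of Theorem 3, uniform discrete diffusion satisfies $\mathbb E\,\mathrm{TV}^2\le2M/n$. At $n=\lceil M\sqrt{D\log D}\rceil$, its error tends to zero as $D\to\infty$, while the expected error of the discrete flow stays above a universal constant.*

One might hope to repair the loss by weighting time differently, by truncating it early, or by using cross-entropy. Let $w$ be a nonzero finite measure on $[0,1)$ with $\int\log\frac1{1-t}\,w(dt)<\infty$. The *weighted generator matching loss* of $q$ is (1) with $v=u^q$ and with $w(dt)$ in place of $dt$. The *weighted cross-entropy loss* of $q$ is
$$\int\mathbb E\Big[-\sum_d\log\mathbb P_q(X^d=x^d\mid Y_t)\,\Big|\,X=x\Big]\frac{w(dt)}{1-t}.$$
The standard cross-entropy corresponds to $w(dt)=(1-t)\,dt$.

**Theorem 4 (No Time Weighting Closes the Gap).** *For $D\ge D_0$ and $n\ge1$, there are distributions $p,q$ with*
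$$\mathrm{TV}^2(p,q)\ge c\,\mathfrak r(D,1,n)/\log D$$
*and the following property. For every $w$ and for either weighted loss, with probability at least $1/3$ over $n$ examples from $p$, the empirical loss of $q$ is strictly smaller than that of $p$.*

The effect also occurs in smooth models, and it persists as $n\to\infty$.

**Proposition 1 (A Regular Model).** *Let $\mathcal S=\{0,1\}$ and $k=\lfloor\sqrt D\rfloor$. For $\theta\in[1/4,3/4]$, let $p_\theta$ draw $k+1$ independent Bernoulli$(\theta)$ bits, and then write each of the first $k$ bits once and the last bit $D-k$ times. At $\theta=1/2$, the generator matching estimator of $\theta$ has asymptotic variance at least $c$. The maximum likelihood estimator has asymptotic variance $1/(4k+4)$.*

**Remark 2 (Relation to Existing Works).** The fast rate of Wan et al. (2025, Theorems 6 and 7) has stochastic error of order $D|\mathcal S|M/(n\tau^2)$. It leads to the total variation rate $n^{-\beta/(6\beta+2D+2)}$ for $\beta$-Hölder rates that are bounded below. Li, Qiu and Yu (2026) obtain $|\mathcal S|^DD^3n^{-1/2}$, up to logarithms, for ReLU networks and targets that are bounded below. Both works use a single corrupted copy of each example at a given time, so their estimators differ from ours. To our knowledge, Theorem 2 is the first bound for this flow over general classes whose dependence on $D$ is sublinear, and Theorem 3 is the first lower bound that separates its sample complexity from that of diffusion.

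## 4 Related Works

**Error Analysis of Discrete Flow and Diffusion.** Su et al. (2025) study flows trained with the squared loss. Pham et al. (2026) and Wan et al. (2026) analyze samplers. Cho and Wu (2026) and Blunda et al. (2026) prove minimax rates for discrete diffusion over unstructured and sparse targets, using estimators built from empirical counts. Our gap cannot appear for an unrestricted class, since the flow loss and the diffusion loss are then both minimized by the empirical distribution. The leave-one-out posteriors in our proofs are studied by Gourevitch et al. (2026).

**Efficiency of Surrogate Losses.** Koehler, Heckett and Risteski (2023) show that score matching at a single noise level can be very inefficient. Chewi et al. (2025) show that the Gaussian diffusion loss is asymptotically efficient. Gao et al. (2024, revised version, Appendix E) find a loss of efficiency for continuous flow matching with one noise draw per example. For autoregressive models, Foster, Block and Misra (2024) show that the log loss has no dependence on the length. Our passage from Theorem 1 to Theorem 2 follows the exponential moment method of Zhang (2006).

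**Information Theory.** Lemma 3 is a relative of the area theorem for the erasure channel (Ashikhmin, Kramer and ten Brink, 2004). For other channels, Méasson et al. (2005) restore an exact identity by changing the integrand, as the diffusion loss does. We instead bound an integrand of the original kind. The representation of a divergence as a mixture of tests is classical (Liese and Vajda, 2006). The fact that about $\sqrt D$ symbols can hide in noise is the square-root law of covert communication (Bash, Goeckel and Towsley, 2013).

## 5 Conclusion and Future Works

In the worst case, generator matching with a uniform source needs $\min\{D,\sqrt{D\log(D/\epsilon)}\}$ times as much data as the maximum likelihood guarantee. No source with full support needs more. The vocabulary size and the singularity at $t=1$ carry no further statistical cost. It would be interesting to find the corresponding factor for paths that are not mixtures, and to measure it on real data.

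**Limitations.** The results concern the noise-averaged loss and exact simulation of the learned chain. Monte Carlo and optimization errors enter only through $\xi$, and we do not bound the approximation error of particular networks. The lower bounds are worst-case statements about these training objectives, and do not say that diffusion is better on every model. A pure mask source is not covered, because that flow coincides with masked diffusion.

# Appendix

Appendix A contains the lemmas, of which Lemma 3 is the central one. Appendix B proves the upper bounds, and Appendix C proves the lower bounds.

## A Some Useful Lemmas

### A.1 The Excess Risk

We first justify (2). Under $q$, the mean of the integrand of $\ell_{u^q}$ is at most $(1-t)^{-1}$ times the sum over $d$ of the conditional entropy of $X^d$ given $Y_t$. By Fano's inequality, this is at most $D\log\frac{e|\mathcal S|}{1-t}$. Hence $\ell_{u^q}$ is finite on the support of $q$, and so are both weighted losses.

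The equality in (2) is the bias–variance identity for Bregman divergences. For each $t<1$, Girsanov's theorem identifies $\int_0^tK_s\,ds$ with the KL divergence between the path laws on $[0,t]$ (compare Wan et al., 2025, Theorem 1). For bounded measurable rates, this follows from the explicit density of a jump path. Letting $t\uparrow1$ and applying data processing gives the inequality.

Now let $q\ll p$. For fixed $t<1$, $d$ and $y^{\setminus d}$, define
$$\bar p(z)=\mathbb P_p(X^d=z\mid Y_t^{\setminus d}=y^{\setminus d}),\qquad m_p=t\bar p+(1-t)\pi,$$
and define $\bar q$ and $m_q$ in the same way. Thus $m_p$ is the conditional law of $Y_t^d$ given the other coordinates. The excess cross-entropy is
$$H_t(q\|p)=\sum_d\mathbb E_q\,\mathrm{KL}\big(\mathbb P_q(X^d\in\cdot\mid Y_t)\,\big\|\,\mathbb P_p(X^d\in\cdot\mid Y_t)\big).$$
By the chain rule and data processing, $H_t\le D\,\mathrm{KL}(q\|p)$. Adding the nonnegative terms $z=Y_t^d$ to $K_t$ gives
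$$K_t(q\|u^p)\le H_t(q\|p)/(1-t). \tag{3}$$

**Lemma 1 (Removing the Time Singularity).** *For any $D\ge1$ and $q\ll p$,*
$$\int_0^1\sum_d\mathbb E_q\,\mathrm{KL}(m_q\|m_p)\,\frac{dt}t\le\mathrm{KL}(q\|p), \tag{4}$$
$$\mathcal K(q\|u^p)\le\mathrm{KL}(q\|p)+\int_0^1H_t(q\|p)\,dt\le(D+1)\,\mathrm{KL}(q\|p). \tag{5}$$

*Proof.* Let $\Psi(t)=\mathrm{KL}(q_t\|p_t)$. Put $\varrho=m_q/m_p$ and $G=\sum_a\pi(a)\big(\varrho(a)-1-\log\varrho(a)\big)\ge0$.

Give each coordinate its own time parameter. By the chain rule, the divergence depends on the $d$-th parameter only through $\mathbb E_q\mathrm{KL}(m_q\|m_p)$, with $\bar p$ and $\bar q$ held fixed. Since $t\,\partial_tm_q=m_q-\pi$ and $t\,\partial_tm_p=m_p-\pi$, differentiation gives
$$t\,\Psi'(t)=\sum_d\mathbb E_q\big[\mathrm{KL}(m_q\|m_p)+G\big].$$
We have $\Psi(0)=0$ and $\Psi\le\mathrm{KL}(q\|p)$, so (4) follows.

Write $a=y^d$. For $z\ne a$, Bayes' rule gives $u_t^{p,d}(z,y)=\pi(a)\bar p(z)/m_p(a)$. Using the homogeneity of $\Phi$, and then adding the terms $z=a$, we get
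$$K_t(q\|u^p)=\sum_d\mathbb E_q\sum_a\pi(a)\sum_{z\ne a}\Phi\big(\bar q(z)\|\varrho(a)\bar p(z)\big)\le\sum_d\mathbb E_q\big[\mathrm{KL}(\bar q\|\bar p)+G\big].$$
By the chain rule for $(X^d,Y_t^d)$ given $Y_t^{\setminus d}$, the right side equals $H_t+t\Psi'(t)$. Integrating proves (5). ∎

### A.2 An Observable Proxy for Clean Tokens

The quantity $H_t$ depends only on the joint law of $(X,Y_t)$ at a single time. We are therefore free to choose the coupling across times, and we use the one given by the diffusion.

Let $J=\lceil\log_2D\rceil$ and $t_0=2^{-J}$. Start from $Y_1=X$ and run time backwards to $t_0$, resampling each coordinate from $\pi$ at rate $1/t$. Take the right-continuous version. Then $Y_t$ has the required conditional law, $Y_t=X$ for $t$ near $1$, and $(Y_s)_{s\le t}$ is independent of $X$ given $Y_t$.

By time reversal, the coordinates are, given $X$, independent Markov chains in forward time. When $X^d=b$, coordinate $d$ jumps from $a$ to $z\neq a$ at rate
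$$r_t(z,a\mid b)=\frac{\pi(a)}t\cdot\frac{t\delta_b(z)+(1-t)\pi(z)}{t\delta_b(a)+(1-t)\pi(a)}.$$
Let $\mathcal F_t$ be the filtration of $Y$. Let $\mathcal F_t^d$ and $\mathcal H_t$ be its enlargements by $X^d$ and by $X$, all with the usual augmentation.

**Lemma 2 (Observable Proxy).** *Let $\phi_t^d(z,y)\in[0,1]$ be measurable, and put $N_t=\sum_d\phi_t^d(X^d,Y_t)$. There is an $\mathcal F$-adapted càdlàg process $Z$ of integrable variation, with jumps of size at most $1$, such that under every law of $X$,*
$$W_t=Z_t-\int_{t_0}^tN_s\,ds$$
*is an $\mathcal H$-martingale with $d\langle W\rangle_t\le D\,dt/t$.*

*Proof.* Fix $t$, $d$ and $y$. Write $a=y^d$, $\phi=\phi_t^d(\cdot,y)$ and $\pi\phi=\sum_z\pi(z)\phi(z)$. Define
$$\psi(z)=(1-t)\big[\phi(z)-t\phi(a)-(1-t)\pi\phi\big].$$
Then $|\psi|\le1-t$, and for every $b$,
$$t\psi(b)+(1-t)\pi\psi=t(1-t)\big[\phi(b)-\phi(a)\big].$$
Extend the formula for $r_t$ to $z=a$, where it equals $\pi(a)/t$. The last display gives $\sum_z\psi(z)r_t(z,a\mid b)=\phi(b)-\phi(a)$, both for $b\ne a$ and for $b=a$. Therefore
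$$\phi(b)=\sum_{z\ne a}\psi(z)\,r_t(z,a\mid b)+\Big[\phi(a)+\frac{\pi(a)\psi(a)}t\Big].$$

The bracket does not involve $b$. Let $Z$ start at zero and have drift equal to the sum of the brackets over $d$. Let it also jump by $\psi(z)$ whenever a coordinate jumps to $z$, with everything evaluated at $y=Y_{t-}$. Then $W$ is the compensated sum of these jumps. Finally, $\sum_zr_t(z,a\mid b)\le1/(t(1-t))$, so both $\sum_z|\psi|\,r_t$ and $\sum_z\psi^2r_t$ are at most $1/t$. ∎

### A.3 The Value of One Clean Token

For a real function $f$ of $X$, write $f_t=\mathbb E[f\mid\mathcal F_t]=\mathbb E[f\mid Y_t]$ and $f_t^d=\mathbb E[f\mid\mathcal F^d_t]=\mathbb E[f\mid Y_t,X^d]$. Define
$$I_t(f)=\sum_d\big[(f_t^d)_+-f_t^d\,\mathbf 1(f_t>0)\big]\ge0 .$$
Think of deciding whether to accept the payoff $f$ after seeing $Y_t$. The $d$-th term is the gain from also seeing $X^d$. By conditioning and Jensen's inequality,
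$$\mathbb E[I_t(-f)\mid\mathcal F_t]=\mathbb E[I_t(f)\mid\mathcal F_t]\le D\,\mathbb E[f_+\mid\mathcal F_t]. \tag{6}$$

**Lemma 3 (Square-Root Bound).** *Let $\omega\in(0,1]$ and $\lambda=4\sqrt{D\log(D/\omega)}$. For every $\mathcal F$-stopping time $\sigma\in[t_0,1]$ and every $f$,*
$$\mathbb E\int_\sigma^1I_t(f)\,dt\le\min\{D,40\lambda\}\,\|f\|,\qquad\text{where }\ \|f\|=\mathbb E\big[(f_++\omega f_-)\mathbf 1(\sigma<1)\big].$$

*Proof.* Fix $\sigma$, and let $\Gamma$ be the smallest constant for which the inequality holds for all $f$. By (6), $\Gamma\le D$. We may therefore assume $\log(D/\omega)\le D$, so that $1\le\lambda\le4D$. We will bound $\Gamma$ in terms of itself.

Take $f$ with $\mathbb E|f|=1$. Put $\alpha=f_+$, $\beta=f_-$ and $g=2\alpha-\beta$. Then $g\ge f$ and $\|g\|\le2\|f\|$. Let
$$N_t=\sum_d\mathbf 1(f_t^d>0),$$
and let $Z$ and $W$ be given by Lemma 2.

**Step 1. A stopping rule.** Split $(t_0,1]$ into the $J$ blocks $(2^{-j},2^{-j+1}]$. For $t>\sigma$ in block $j$, put $\underline t=\max\{\sigma,2^{-j}\}$. Let $\mathcal E$ be the event that $|W_t-W_{\underline t}|\le\lambda$ for all $t\in(\sigma,1]$.

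We use Freedman's inequality in continuous time (van de Geer, 1995, Lemma 2.1). It states that a martingale started at zero, with jumps at most $1$ and predictable variation at most $V$, leaves $[-\lambda,\lambda]$ with probability at most $2\exp\{-\lambda^2/(2V+2\lambda/3)\}$. On each block we may take $V=D$. Hence
$$\mathbb P(\mathcal E^c\mid\mathcal H_\sigma)\le2J(\omega/D)^3\le\omega/D. \tag{7}$$

Define the $\mathcal F$-stopping time
$$T=\inf\{t\in(\sigma,1):\ g_t\ge0\ \text{ or }\ Z_t-Z_{\underline t}\ge2\lambda\}\wedge1 .$$
It has three properties.

- (a) On $(\sigma,T)$ we have $f_t\le g_t<0$. There, $I_t(f)=\sum_d(f_t^d)_+$ and $I_t(g)=\sum_d(g_t^d)_+$.
- (b) On $\mathcal E$, the integral of $N$ over the part of any one block that lies in $(\sigma,T)$ is at most $3\lambda$.
- (c) On $\mathcal E\cap\{T<1\}$, right-continuity gives either $g_T\ge0$ or $\int_\sigma^TN_t\,dt\ge\lambda$.

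**Step 2. The integral before $T$.** Fix $t$ and $d$. Let $\tau_d$ be the first $s\in[t,1]$ with $f_s^d\le0$, and let $\tau_d=\infty$ if there is none. Optional stopping gives $\mathbb E[f\mathbf 1(\tau_d\le1)\mid\mathcal F_t^d]\le0$. Hence
$$(f_t^d)_+\le\mathbb E[\alpha\mathbf 1(\tau_d=\infty)\mid\mathcal F_t^d].$$
Moreover, $\sum_d\mathbf 1(\tau_d=\infty)\le\inf_{s\ge t}N_s$. Since $\{\sigma<t<T\}\in\mathcal F_t$, property (a) yields
$$\mathbb E\int_\sigma^TI_t(f)\,dt\le\mathbb E\Big[\alpha\int_\sigma^T\inf_{s\ge t}N_s\,dt\Big].$$

The infimum is nondecreasing in $t$, so the inner integral is at most $2\int_{\max\{\sigma,T/2\}}^TN_s\,ds$. The interval $(T/2,T)$ meets at most two blocks. By (b), the inner integral is at most $12\lambda$ on $\mathcal E$, and it is always at most $D$. Together with (7), this gives
$$\mathbb E\int_\sigma^TI_t(f)\,dt\le13\lambda\|f\|. \tag{8}$$

**Step 3. The mass that is stopped.** Let $A=\mathbb E[|f|\mathbf 1(T<1)]$. We split $\{T<1\}$ according to (c).

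The event $\{T<1,\ g_T\ge0\}$ lies in $\mathcal F_T$, so on it the integral of $\beta$ is at most twice that of $\alpha$. It contributes at most $3\|f\|$ to $A$. By (7), the event $\mathcal E^c$ contributes at most $\|f\|$.

For the remaining event, note that $(\alpha_t^d+\beta_t^d)\mathbf 1(\alpha_t^d>\beta_t^d)\le2(g_t^d)_+$. By (a) and the definition of $\Gamma$,
$$\mathbb E\Big[|f|\int_\sigma^TN_t\,dt\Big]\le2\,\mathbb E\int_\sigma^TI_t(g)\,dt\le4\Gamma\|f\|.$$
Markov's inequality now gives
$$A\le4(1+\Gamma/\lambda)\|f\|. \tag{9}$$

**Step 4. The integral after $T$.** Let $\tilde{\mathbb P}$ have density $|f|$ with respect to $\mathbb P$. This changes only the law of $X$, so Lemma 2 still applies. Put $B=\mathbf 1(f>0)$ and $h_t=\tilde{\mathbb E}[B\mid\mathcal F_t]$. Then $f_t>0$ exactly when $h_t>1/2$, and
$$\mathbb E\int_T^1I_t(f)\,dt=\tilde{\mathbb E}\int_T^1(2B-1)\big(N_t-D\mathbf 1(h_t>\tfrac12)\big)dt\le2\,\tilde{\mathbb E}\int_T^1(B-h_t)N_t\,dt .$$
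The inequality uses $(2h_t-1)\big(N_t-D\mathbf 1(h_t>\frac12)\big)\le0$ and $\tilde{\mathbb E}[B-h_t\mid\mathcal F_t]=0$.

Replace $h_t$ by $h_{t-}$ in the last integral, and substitute $N_t\,dt=dZ_t-dW_t$. The integrand $B-h_{t-}$ is bounded and $\mathcal H$-predictable, so its integral against $W$ has mean zero. Since $Z$ is $\mathcal F$-adapted with integrable variation, optional projection gives $\tilde{\mathbb E}\int_{(T,1]}B\,dZ_t=\tilde{\mathbb E}\int_{(T,1]}h_t\,dZ_t$. Therefore
$$\tilde{\mathbb E}\int_T^1(B-h_t)N_t\,dt=\tilde{\mathbb E}\sum_{t>T}\Delta h_t\,\Delta Z_t .$$
The two sums of squares satisfy
$$\tilde{\mathbb E}\sum_{t>T}(\Delta h_t)^2\le\tilde{\mathbb E}\big[(B-h_T)^2\mathbf 1(T<1)\big]\le\tilde{\mathbb E}\big[B\mathbf 1(T<1)\big]\le\|f\|,$$
$$\tilde{\mathbb E}\sum_{t>T}(\Delta Z_t)^2=\tilde{\mathbb E}\big[\langle W\rangle_1-\langle W\rangle_T\big]\le D\log(1/t_0)\,\tilde{\mathbb P}(T<1)\le\lambda^2A .$$
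By the Cauchy–Schwarz inequality and (9),
$$\mathbb E\int_T^1I_t(f)\,dt\le4\lambda\sqrt{1+\Gamma/\lambda}\;\|f\|. \tag{10}$$

**Step 5. Closing the bound.** Since $f$ was arbitrary up to scaling, (8) and (10) give $\Gamma/\lambda\le13+4\sqrt{1+\Gamma/\lambda}$. As $\Gamma$ is finite, it follows that $\Gamma\le40\lambda$. ∎

## B Proof of Results in Sections 3.2 and 3.3

### B.1 Proof of Theorem 1

Set
$$\zeta=\Big(\frac\varepsilon{8D}\Big)^2,\qquad\theta=\frac{\zeta^2}e,\qquad\omega=\theta^2,\qquad\Gamma=\min\big\{D,160\sqrt{D\log(D/\omega)}\big\}.$$
Then $\log(D/\omega)\le C\log(D/\varepsilon)$. Write $\mathrm{KL}=\mathrm{KL}(q\|p)$ and $\rho=q(X)/p(X)$. Unmarked expectations are under $p$. By Bayes' rule, $H_t(q\|p)=\sum_d\mathbb E\,\Phi(\rho_t^d\|\rho_t)$.

**Step 1. Reduction to tests.** For $a\ge0$ and $b>0$, direct integration gives
$$\Phi(a\|b)=\int_0^\infty\big[(a-\gamma)_+-(a-\gamma)\mathbf 1(b>\gamma)\big]\frac{d\gamma}\gamma .$$
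Applying this to $H_t$ and to $\mathrm{KL}=\mathbb E\,\Phi(\rho\|1)$, we obtain
$$\int_{t_0}^1H_t\,dt=\int_0^\infty\mathbb E\int_{t_0}^1I_t(\rho-\gamma)\,dt\,\frac{d\gamma}\gamma, \tag{11}$$
$$\mathrm{KL}=\int_0^1\mathbb E(\gamma-\rho)_+\frac{d\gamma}\gamma+\int_1^\infty\mathbb E(\rho-\gamma)_+\frac{d\gamma}\gamma. \tag{12}$$
The earlier times contribute $\int_0^{t_0}H_t\,dt\le t_0D\,\mathrm{KL}\le\mathrm{KL}$.

**Step 2. Levels below one.** By (6), we may replace $\rho-\gamma$ by $\gamma-\rho$. For $\gamma<\omega$, (6) bounds the inner expectation in (11) by $D\gamma$. For $\omega\le\gamma<1$, Lemma 3 with $\sigma=t_0$ bounds it by $\Gamma\big[\mathbb E(\gamma-\rho)_++\omega\big]$. Since $\omega+\omega\log(1/\omega)\le2\theta$, these levels contribute at most
$$\Gamma\int_0^1\mathbb E(\gamma-\rho)_+\frac{d\gamma}\gamma+2D\theta .$$

**Step 3. Levels above one, once they are within reach.** For $\gamma\ge1$, let $\sigma_\gamma=\inf\{t\ge t_0:\rho_t\ge\theta\gamma\}\wedge1$, and put $\rho^*=\sup_t\rho_t$. Lemma 3 gives
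$$\mathbb E\int_{\sigma_\gamma}^1I_t(\rho-\gamma)\,dt\le\Gamma\,\mathbb E(\rho-\gamma)_++D\omega\gamma\,\mathbb P(\rho^*\ge\theta\gamma).$$
The last term integrates against $d\gamma/\gamma$ to at most $D\theta\,\mathbb E\rho^*$. By Doob's $L\log L$ inequality,
$$\mathbb E\rho^*\le\tfrac e{e-1}\big(1+\mathbb E\rho\log_+\rho\big)\le3(1+\mathrm{KL}).$$
Since $3D\theta\le1$, this part of (11) is at most
$$\Gamma\int_1^\infty\mathbb E(\rho-\gamma)_+\frac{d\gamma}\gamma+\mathrm{KL}+3D\theta .$$

**Step 4. The remainder.** If $t<\sigma_\gamma$, then $\gamma>\rho_t/\theta$ and $I_t(\rho-\gamma)=\sum_d(\rho_t^d-\gamma)_+$. We have
$$\int_{\rho_t/\theta}^\infty(\rho_t^d-\gamma)_+\frac{d\gamma}\gamma\le\rho_t^d\log_+\frac{\theta\rho_t^d}{\rho_t}.$$
The rest of (11) is therefore at most $\int_0^1\sum_d\mathbb E_q\log_+(\theta\rho_t^d/\rho_t)\,dt$.

Write $z=X^d$ and $a=Y_t^d$. By Bayes' rule and the bound $\bar q\le m_q/t$,
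$$\frac{\theta\rho_t^d}{\rho_t}=\theta\,\frac{\bar q(z)}{\bar p(z)}\,\frac{m_p(a)}{m_q(a)}\le\frac{m_q(z)}{e\,m_p(z)}\cdot\frac{\zeta\,m_p(a)}{m_q(a)}\cdot\frac{\zeta\,m_p(z)}{t\,\bar p(z)} .$$
We bound $\log_+$ of each factor separately. Under $q$, and given $Y_t^{\setminus d}$, we have $z\sim\bar q$ and $a\sim m_q$.

- For the first factor, use $\bar q\le m_q/t$ and $s\log_+(s/(es'))\le\Phi(s\|s')$. Its conditional mean is at most $\mathrm{KL}(m_q\|m_p)/t$. By (4), it contributes at most $\mathrm{KL}$.
- For the second factor, use $\log_+s\le s$. It contributes at most $D\zeta$.
- The third factor does not involve $q$. It contributes $\mathbb E_qR_0$, where
$$R_0(x)=\int_0^1\sum_d\mathbb E\Big[\log_+\frac{\zeta\,m_p(x^d)}{t\,\bar p(x^d)}\,\Big|\,X=x\Big]dt .$$

Under $p$, the ratio $m_p(X^d)/\bar p(X^d)$ has mean at most one. By $\log_+s\le\sqrt s$ and Jensen's inequality, $\mathbb E_pR_0\le D\int_0^1\sqrt{\zeta/t}\,dt=2D\sqrt\zeta$.

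**Step 5. Combining the bounds.** Adding Steps 1–4, and using (5) and (12), we get
$$\mathcal K(q\|u^p)\le(\Gamma+4)\,\mathrm{KL}+\mathbb E_qR_0+6D\zeta .$$
Take $R=R_0+6D\zeta$. Then $\mathbb E_pR\le8D\sqrt\zeta=\varepsilon$. ∎

### B.2 Proof of Theorem 2

We may assume that the approximation error is finite. We may also assume $n/M\ge\sqrt D$, since otherwise $\mathfrak r=1$. Apply Theorem 1 with $\varepsilon=M/n$, and note that $\log(D/\varepsilon)\le3\log(n/M)$. Put $\eta=1/(\Lambda+1)$ and $\Delta_v=\ell_v-\ell_{u^p}+R$. We claim that every rate $v$ satisfies
$$\mathbb E_p\,e^{-\eta\Delta_v}\le\exp\{-\eta\,\mathrm{TV}^2(p,p^v)\}. \tag{13}$$

This is trivial if the left side is zero. Otherwise, let $q\propto p\,e^{-\eta\Delta_v}$. By (2) and Theorem 1,
$$\begin{aligned}-\eta^{-1}\log\mathbb E_p\,e^{-\eta\Delta_v}&=\mathbb E_q\Delta_v+(\Lambda+1)\mathrm{KL}(q\|p)\\&=\mathcal K(q\|v)-\mathcal K(q\|u^p)+\mathbb E_qR+(\Lambda+1)\mathrm{KL}(q\|p)\\&\ge\mathrm{KL}(q\|p^v)+\mathrm{KL}(q\|p).\end{aligned}$$
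Let $\mathsf b=\sum_x\sqrt{p(x)p^v(x)}$. By Jensen's inequality, the last line is at least $-2\log\mathsf b\ge1-\mathsf b^2\ge\mathrm{TV}^2(p,p^v)$. This proves (13).

Using independence and summing over $\mathcal G$, we obtain
$$\mathbb E\exp\Big\{\eta\Big[n\,\mathrm{TV}^2(p,\hat p)-\sum_i\Delta_{\hat v}(X_i)\Big]\Big\}\le e^M .$$
For each fixed $v\in\mathcal G$, we have $\sum_i\Delta_{\hat v}(X_i)\le\sum_i\Delta_v(X_i)+n\xi$ and $\mathbb E_p\Delta_v\le\mathcal K(p\|v)+M/n$. Jensen's inequality now gives
$$\mathbb E\,\mathrm{TV}^2(p,\hat p)\le\mathcal K(p\|v)+\mathbb E\xi+(\Lambda+2)M/n .$$
Together with $\mathrm{TV}\le1$, this proves the theorem. ∎

## C Proof of Results in Section 3.4

Split $\mathcal S$ into $\mathcal S_0$ and $\mathcal S_1$, with $|\mathcal S_1|=\lfloor|\mathcal S|/2\rfloor$. Then $\pi(\mathcal S_1)\in[1/3,1/2]$. We say that a token in $\mathcal S_b$ has *label* $b$. We specify distributions by their labels: given the labels, tokens are independent and uniform within their classes. Unused coordinates always have label $0$. We abbreviate $\ell_{u^q}$ to $\ell_q$.

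We use three elementary facts. The first two also hold for the weighted losses.

- By symmetry, $\ell_q(x)$ depends only on the labels of $x$.
- If $q$ is a product over blocks of coordinates, then $\ell_q$ is the sum of the losses of the blocks.
- The laws of $Y_t^d$ given the two clean labels are at total variation distance $t$. Their Bhattacharyya coefficient is therefore at most $\sqrt{1-t^2}$.

### C.1 Proof of Theorem 3 and Corollary 1

The data will contain $N$ rare patterns and one fair coin. Each alternative fits one possible vector of counts of the rare patterns, but gets the coin wrong. We show that the loss overvalues the first of these.

**Step 1. Construction.** Put
$$m=\Big\lfloor\frac{D-1}2\Big\rfloor,\quad N=\max\Big\{1,\Big\lfloor\frac M2\Big\rfloor\Big\},\quad\delta=\frac N{64n},\quad k=\min\Big\{m,\Big\lfloor\sqrt{\tfrac m6\log\tfrac1\delta}\Big\rfloor\Big\}.$$
For $D\ge D_0$, we have $k\ge1$ and $\delta k\ge c\,\mathfrak r(D,M,n)$.

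The *index block* has length $m$. By the Varshamov–Gilbert bound, there are at least $e^{m/8}$ binary words of length $m$ at pairwise distance at least $m/4$. Choose $N$ of them, and let $\chi_j$ be the law whose labels form the $j$-th word. For $t\ge1/4$, the union and Bhattacharyya bounds show that the maximum likelihood decoder recovers each $j$ from the corrupted block with error probability at most $N(15/16)^{m/8}$. Under the hypotheses on $D$ and $M$, this is at most $2^{-14}$.

The *flag block* also has length $m$. Under $\nu^0$, all its labels are $0$. Under $\nu^1$, a uniformly random set of $k$ positions has label $1$, and we call the example *flagged*.

Write $\bar\chi=N^{-1}\sum_j\chi_j$. For each vector $r$ of $N$ nonnegative integers with sum $|r|\le N/2$, define
$$\mu=\bar\chi\otimes\big[(1-\delta)\nu^0+\delta\nu^1\big],\qquad\mu^r=\Big(1-\frac{|r|}n\Big)\bar\chi\otimes\nu^0+\sum_j\frac{r_j}n\,\chi_j\otimes\nu^1 .$$
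Let $\eta^2=\min\{1/16,\ 2^{-15}\delta k\}$. The family $\mathcal P$ consists of
$$p=\mu\otimes\mathrm{Bernoulli}(\tfrac12)\qquad\text{and all the laws}\qquad\mu^r\otimes\mathrm{Bernoulli}(\tfrac12+\eta).$$
It has two members if $N=1$, and at most $1+2^{3N/2}\le e^M$ members otherwise. Every member other than $p$ is at total variation distance at least $\eta$ from $p$.

**Step 2. The flag is hidden in the noise.** Fix $t\le1/2$, and let $L=\nu_t^1/\nu_t^0$. For one corrupted token, the $\chi^2$-divergence of clean label $1$ from clean label $0$ is $t^2/(s(1-s))$, where $s=(1-t)\pi(\mathcal S_1)\in[1/6,1/2]$. This is at most $3$.

Let $U$ and $U'$ be independent uniform $k$-subsets of the block. Hoeffding's comparison of sampling with and without replacement (1963, Theorem 4) gives
$$\mathbb E_{\nu_t^1}L=\mathbb E_{\nu_t^0}L^2\le\mathbb E\,4^{|U\cap U'|}\le(1+3k/m)^k\le\delta^{-1/2}.$$
Hence $\nu_t^1(L>1/\delta)\le\sqrt\delta\le1/8$.

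Let $V\le k$ be the number of flag positions with $X^d\in\mathcal S_1$ and $Y_t^d\in\mathcal S_0$. Under $\nu^1$, its mean is $k(1-t)\pi(\mathcal S_0)\ge k/4$. Therefore
$$\mathbb E_{\nu^1}\big[V\,\mathbf 1(L\le1/\delta)\big]\ge k/8. \tag{14}$$

**Step 3. The excess risk is large.** We show that
$$K_t(\mu^r\|u^\mu)\ge2^{-9}\delta k\qquad\text{for }1/4\le t\le1/2. \tag{15}$$
Let $E$ be the set of states whose decoded index $j$ has $r_j=0$ and whose flag block has $L\le1/\delta$. On $E$, we have $\mu_t\le2\,\bar\chi_t\otimes\nu_t^0\le4\mu_t^r$.

In the following sums, $y$ ranges over $E$, $d$ over the flag positions with $y^d\in\mathcal S_0$, and $z$ over $\mathcal S_1$:
$$F=\sum\mu_t^r(y)\,u_t^{\mu^r,d}(z,y),\qquad F'=\sum\mu_t^r(y)\,u_t^{\mu,d}(z,y).$$
By the log-sum inequality, $K_t(\mu^r\|u^\mu)\ge\Phi(F\|F')\ge(\sqrt{F'}-\sqrt F)^2$.

Under $\mu^r$, a flagged example lands in $E$ only if its index is decoded wrongly. Since $|r|/n\le32\delta$,
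$$(1-t)F=\mathbb E_{\mu^r}\big[V\mathbf 1(Y_t\in E)\big]\le32\delta\cdot k\cdot2^{-14}=2^{-9}\delta k .$$
At least half of the indices have $r_j=0$, and each is decoded correctly with probability at least $1/2$. By (14),
$$(1-t)F'\ge\tfrac14\,\mathbb E_\mu\big[V\mathbf 1(Y_t\in E)\big]\ge\tfrac14\cdot\delta\cdot\tfrac14\cdot\tfrac k8=2^{-7}\delta k .$$
Thus $F\le F'/4$, so $K_t\ge F'/4$, and (15) follows. In particular, $\mathcal K(\mu^r\|u^\mu)\ge2^{-11}\delta k$.

**Step 4. The empirical gain.** Let $r_j$ be the number of flagged examples with index $j$. Since $\mathbb E|r|=N/64$, we have $|r|\le N/2$ with probability at least $31/32$. On this event, condition on which examples are flagged and on their indices. Consider
$$Q=\sum_i\big[\ell_\mu(X_i)-\ell_{\mu^r}(X_i)\big],$$
where the losses are evaluated on the first two blocks.

By symmetry, each summand depends only on the index of the example and on whether it is flagged. The conditional mean of the empirical distribution is $\mu^r$. By (2), the conditional mean of $Q$ is therefore $n\mathcal K(\mu^r\|u^\mu)$.

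The centered variable $Q^\circ$ is a sum of $n-|r|\ge N/2$ independent copies of a centered function of a uniform index. Any such function has kurtosis at most $N$. Unless $Q^\circ$ vanishes identically, its kurtosis is thus at most $3+N/(n-|r|)\le5$. By the Cauchy–Schwarz and Hölder inequalities,
$$\mathbb P(Q^\circ\ge0)\ge\frac{(\mathbb E|Q^\circ|)^2}{4\,\mathbb E(Q^\circ)^2}\ge\frac1{20}.$$
So $Q\ge2^{-11}n\delta k$ with conditional probability at least $1/20$.

**Step 5. The cost of the coin.** The total increase in loss from biasing the coin is an affine function of a symmetric binomial variable. It is therefore at most its mean with probability at least $1/2$, independently of Step 4. By (2) and Lemma 1 with length one, this mean is at most
$$2n\,\mathrm{KL}\big(\mathrm{Bernoulli}(\tfrac12)\,\|\,\mathrm{Bernoulli}(\tfrac12+\eta)\big)\le8n\eta^2\le2^{-12}n\delta k .$$
With probability at least $\frac{31}{32}\cdot\frac1{20}\cdot\frac12>\frac1{50}$, some alternative has strictly smaller empirical loss than $p$. Every minimizer then satisfies $\mathrm{TV}^2\ge\eta^2\ge c\,\mathfrak r(D,M,n)$. This proves Theorem 3.

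For Corollary 1, put $\Delta_q=\log(p/q)$. Then $\mathbb E_pe^{-\Delta_q/2}=\sum_x\sqrt{p(x)q(x)}\le e^{-\mathrm{TV}^2(p,q)/2}$. The last paragraph of Appendix B.2 gives the classical bound $2M/n$ for maximum likelihood. At $n=\lceil M\sqrt{D\log D}\rceil$, we have $\mathfrak r(D,M,n)\ge c$. ∎

### C.2 Proof of Theorem 4

Take $N=1$ and $m,\delta,k$ as in Appendix C.1, and let $l=2+\lceil7\log D\rceil$. Both $p$ and $q$ consist of three independent blocks.

| Block | Under $p$ | Under $q$ |
|---|---|---|
| Flag block | $(1-\delta)\nu^0+\delta\nu^1$ | $\nu^0$ |
| One coordinate | Bernoulli$(\delta)$ label | label $0$ |
| One bit repeated $l$ times | Bernoulli$(1/2)$ | Bernoulli$(1/2+\eta)$ |

Here $\eta\le1/4$ will be chosen below. Put $w_0=w([0,1/2])$ and $w_1=w([0,1))>0$. By (3), the excess risk of either weighted loss lies between $\int K_t\,dw$ and $\int H_t\,dw/(1-t)$.

**Step 1. The gain.** With probability at least $31/32$, no example has a label $1$ in the first two blocks. By symmetry, the gain of $q$ on those blocks is then exactly $n$ times the excess risk of $p$ under $q$.

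The proof of (15) used $t\ge1/4$ only to decode the index. There is no index here, so the flag block has $K_t\ge2^{-9}\delta k$ for all $t\le1/2$.

On the single coordinate, $u^q$ never jumps into $\mathcal S_1$, and $q_t\ge p_t$ on $\mathcal S_0$. Keeping only the jumps from $\mathcal S_0$ to $\mathcal S_1$ gives $K_t\ge\delta\,\pi(\mathcal S_0)\ge\delta/2$ for all $t$. The gain is therefore at least $2^{-9}n\delta(kw_0+w_1)$.

**Step 2. The cost.** Let $\beta_t$ be the posterior probability under $p$ that the repeated bit is $1$. Under $q$, the posterior log-odds are larger by $\log\frac{1+2\eta}{1-2\eta}\le5\eta$. The KL divergence between the two posteriors is thus at most $C\eta^2\beta_t(1-\beta_t)$.

By the Bhattacharyya bound, $\mathbb E\,\beta_t(1-\beta_t)\le(1-t^2)^{l/2}$. Data processing now gives, on the third block,
$$\frac{H_t(p\|q)}{1-t}\le Cl\eta^2(1-t^2)^{l/2-1}.$$
For $t>1/2$, the last factor is at most $1/D\le1/k$. The mean cost is therefore at most $Cn\eta^2(l/k)(kw_0+w_1)$. As in Appendix C.1, the cost is at most its mean with probability at least $1/2$, independently of Step 1.

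Choose $\eta^2=\min\{1/16,\ c\,\delta k/l\}$ with $c$ small enough. This choice does not depend on $w$. The gain then exceeds the cost with probability at least $31/64$, and $\mathrm{TV}^2(p,q)\ge\eta^2\ge c\,\mathfrak r(D,1,n)/\log D$. ∎

### C.3 Proof of Proposition 1

Consider one bit $b$ repeated $l$ times, with loss $\ell_\theta(b)$ and posterior $\beta_t$. The oracle rate is $\beta_t/(1-t)$ at a position showing $0$, and $(1-\beta_t)/(1-t)$ at a position showing $1$. The logarithms of these rates have bounded $\theta$-derivatives of every order, and the expected integrated rate is finite. Hence $\ell_\theta(b)$ is smooth in $\theta$.

By (2), the risk is minimized at the true parameter. This forces
$$\partial_\theta\ell_\theta(b)=\Omega_l(\theta)(\theta-b),$$
where $\Omega_l(\theta)$ is the second derivative of the risk at the truth $\theta$.

At $\theta=1/2$, the two logarithmic derivatives are $4(1-\beta_t)$ and $-4\beta_t$. Also, $\mathbb E\sqrt{\beta_t(1-\beta_t)}=\frac12(1-t^2)^{l/2}$. By Jensen's inequality,
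$$\Omega_l(\tfrac12)=\int_0^1\mathbb E\sum_du_t^d\,(\partial_\theta\log u_t^d)^2\,dt\ge16\,l\int_0^1\mathbb E\,\beta_t^2(1-\beta_t)^2\,dt\ge l\int_0^1(1-t^2)^{2l}dt\ge\frac{\sqrt l}4 .$$

For the full model, the loss is additive over the $k+1$ bits, and by (2) its risk has a unique minimizer. The estimator is therefore consistent and asymptotically normal (van der Vaart, 1998, Theorems 5.7 and 5.23). With $l=D-k\ge D/2$ and all weights evaluated at $1/2$, its asymptotic variance is
$$\frac14\cdot\frac{k\Omega_1^2+\Omega_l^2}{(k\Omega_1+\Omega_l)^2}\ge\frac14\Big(1+\frac{k\Omega_1}{\Omega_l}\Big)^{-2}\ge c,$$
since $\Omega_1$ is a universal constant and $k\le\sqrt{2l}$. The maximum likelihood estimator averages $n(k+1)$ independent bits, so its asymptotic variance is $1/(4k+4)$. ∎
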